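# A Nearly $\varepsilon^{-2}$ Smoothed Oracle Lower Bound for Riemannian Composite Optimization in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smoothed oracle complexity of finding an $\varepsilon$-critical point on a compact manifold, for a smooth term with Lipschitz gradient and a convex Lipschitz regularizer. Riemannian proximal methods need $O(\varepsilon^{-2})$ steps in the worst case. Kurdyka–Łojasiewicz (KL) analyses improve this to $O(\varepsilon^{-1})$ or $O(\log\varepsilon^{-1})$, with unspecified constants. We show that a small smooth random perturbation cannot make such constants polynomial in the dimension.

For every $\delta>0$, we construct instances on a sphere of dimension $O(\log^6\varepsilon^{-1})$, with regularity constants depending only on $\delta$, on which every randomized algorithm needs $\varepsilon^{-2+\delta}$ queries. The bound survives any additive perturbation that is independent of the instance and whose gradient norm and gradient Lipschitz constant are below an absolute constant. The algorithm may be told the perturbation. The bound also holds for a linear smooth term and an exact proximal oracle for the regularizer.

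As a complement, we consider a uniformly random linear perturbation. Without a KL assumption, inexact Riemannian proximal shuffling with small steps and relative tolerances then needs $O(\log\varepsilon^{-1})$ epochs in expectation, for the worst initial point and shuffling order, with a constant exponential in the dimension.

## 1 Introduction

Sparse principal component analysis and related learning models combine a smooth loss, a convex penalty, and a normalization or orthogonality constraint. They have the form

$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\qquad F(x):=\frac1n\sum_{j=1}^n f_j(x),\tag{1}$$

where $\mathcal M\subset\mathbb R^d$ is a compact embedded submanifold.

The manifold proximal gradient method finds an $\varepsilon$-critical point of (1) in $O(\varepsilon^{-2})$ steps (Chen et al., 2020). Its inexact and variance-reduced versions keep this order (Zhang, 2026). For the shuffling method iRPMS, Anonymous (2026) proves the same bound for every order of the components. That paper also proves an $O(\varepsilon^{-1})$ bound under a KL assumption, and eventual linear convergence when the KL exponent is $1/2$. The constants in these two results may depend on the trajectory and are not estimated. Their size determines whether the improved rates are ever seen.

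Three lines of work bear on this question.

**Generic regularity.** By Sard's theorem, almost every linear tilt of a smooth function is a Morse function, and so has KL exponent $1/2$. Related generic properties hold for lower-$C^2$ functions (Drusvyatskiy & Lewis, 2011) and semialgebraic functions (Drusvyatskiy et al., 2016). Together with KL convergence theory (Attouch et al., 2013), this suggests that slow instances are exceptional. These results do not bound the constants.

**Smoothed analysis.** Spielman & Teng (2004) proposed measuring complexity after a random perturbation of an arbitrary instance. This gives polynomial bounds for several local search problems (Angel et al., 2017; Giannakopoulos et al., 2024). Cortild & Cartis (2026) obtain bounds logarithmic in $1/\varepsilon$ for several continuous optimization methods under Wishart perturbations. Negative results are known for particular algorithms (Michel & Scott, 2024) and for two-player Nash equilibria (Chen et al., 2009; Boodaghians et al., 2020).

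**Oracle lower bounds.** Carmon et al. (2020) prove an $\Omega(\varepsilon^{-2})$ bound in dimension polynomial in $1/\varepsilon$. A bound in such a dimension does not exclude a complexity of $\operatorname{poly}(d)\log\varepsilon^{-1}$. Low-dimensional bounds (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023) concern unperturbed instances. They hide a long channel with slope of order $\varepsilon$, which a larger tilt overwhelms.

**Table 1:** Bounds for an $\varepsilon$-critical point. The number $n$ and the regularity constants are fixed. The first two rows are Euclidean.

| Result | Bound | Dimension | Perturbation |
|---|---|---|---|
| Carmon et al. (2020) | $\Omega(\varepsilon^{-2})$ | $\operatorname{poly}(\varepsilon^{-1})$ | none |
| Bubeck & Mikulincer (2020) | $\widetilde\Omega(\varepsilon^{-1/2})$ | $2$ | none |
| iRPMS (Anonymous, 2026) | $O(\varepsilon^{-2})$ | any | none |
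| iRPMS under KL | $C\varepsilon^{-1}$, $C$ unspecified | any | none |
| Theorem 4.2 | $\Omega(\varepsilon^{-2+\delta})$ | $O(\log^6\varepsilon^{-1})$ | any law on a fixed $C^{1,1}$ ball |
| Theorem 4.5 | $e^{O(d)}\log\varepsilon^{-1}$ | any | uniform tilt of fixed size |

**The gap and the objective of this paper.** We ask whether some perturbation model and some algorithm achieve a complexity of $\operatorname{poly}(d)\,\varepsilon^{-p}$ for (1), with $p<2$. A positive answer would turn the KL rates into complexity bounds for typical instances. We prove that the answer is negative for all small smooth additive perturbations at once.

**Main contributions.**

*First, a smoothed lower bound with the optimal exponent.* Theorem 4.2 gives the bound $\varepsilon^{-2+\delta}$ on a sphere of dimension $O(\log^6\varepsilon^{-1})$, against all randomized algorithms. One distribution of instances works for every perturbation in a $C^{1,1}$ ball of constant radius. Hence the constant in any smoothed bound $C(d)\varepsilon^{-p}$ with $p<2$ is at least $\exp(cd^{1/6})$. To our knowledge, no earlier lower bound for finding stationary points excludes a smoothed complexity of $\operatorname{poly}(d)\log\varepsilon^{-1}$.

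*Second, coordinates that are insensitive to perturbations.* We represent each variable by an average of rapidly oscillating functions with random phases. An identity related to Kepler's equation shows that a well-conditioned convex background acts on this variable only as a weak spring toward zero. This holds at every length scale, including scales far below the size of the perturbation. We then build a recursive hidden path that remains hard under such springs.

*Third, an upper bound that is uniform over trajectories.* Under a uniform linear tilt, Theorem 4.5 bounds the length and the number of noncritical epochs of all iRPMS trajectories simultaneously. It needs no KL assumption. It also shows that the dimension in our lower bound must grow at least logarithmically in $1/\varepsilon$.

Hidden paths go back to Aldous (1983) and Vavasis (1993). Our multiscale path is inspired by the arc of critical points of Whitney (1935), and its dependency tree resembles the proofs of sequential work of Cohen & Pietrzak (2018). Averaging over many copies to suppress noise appears in Boodaghians et al. (2020). The upper bound combines the parametrization of Minty (1962) with a count of near-critical values in the spirit of Yomdin (1983).

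Section 2 fixes the model, Section 3 constructs the instances, and Section 4 states the main results. The appendices contain the proofs.

## 2 Setup and basic facts

Norms are Euclidean or operator norms, $B(x,r)$ is a closed ball, and $[m]:=\{1,\dots,m\}$.

**Assumption 2.1** (Geometry and regularity). There is $A\ge1$ such that:

(i) $\mathcal M\subset B(0,A)$ is a compact smooth embedded submanifold, and $|\langle\zeta,x'-x\rangle|\le A\|\zeta\|\|x'-x\|^2$ for all $x,x'\in\mathcal M$ and $\zeta\in N_x\mathcal M$.

(ii) Each $\nabla f_j$ is $A$-Lipschitz on $\mathbb R^d$ and has norm at most $A$ on $\mathcal M$.

(iii) $R$ is convex and $A$-Lipschitz.

We use the criticality measure of Zhang (2026) and Anonymous (2026):

$$\Theta(x,\eta)^2:=\operatorname{dist}^2\big(0,\nabla F(x+\eta)+\partial R(x+\eta)+N_x\mathcal M\big)+\|\eta\|^2 .\tag{2}$$

A point $x\in\mathcal M$ is *$\varepsilon$-critical* if $\Theta(x,\eta)\le\varepsilon$ for some $\eta\in T_x\mathcal M$. If $\nabla\Phi$ is $L$-Lipschitz on $B(x,\varepsilon)$, this implies $\|\operatorname{grad}\Phi(x)\|\le(1+L)\varepsilon$.

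**Definition 2.2** (Perturbations). Let $\mathcal G_\sigma$ be the set of $C^1$ functions $g$ whose gradient is bounded by $\sigma$ and $\sigma$-Lipschitz on $B(0,2)$. The perturbed problem is (1) with $F$ replaced by $F+g$.

This class contains small linear tilts and small quadratic forms, such as those produced by perturbing a covariance matrix.

**Definition 2.3** (Local queries). At accuracy $\varepsilon$, a *local query* at any $x\in\mathbb R^d$ returns the restriction of the unknown function to $B(x,\varepsilon)$. Algorithms may be adaptive and randomized. They know $\mathcal M$ and $g$, and have unlimited computation.

In particular, a local query returns the value and all derivatives at $x$.

We use the smooth step $\varsigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is $(1+\exp(\frac1t-\frac1{1-t}))^{-1}$ in between. Differentiation gives

$$\varsigma'\ge 8\varsigma(1-\varsigma).\tag{3}$$

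## 3 The hard-instance framework

### 3.1 A recursively gated path

We first construct a function of $J$ blocks $w_j=(s_j,y_j)\in\mathbb R\times\mathbb R^{mb}$, $j=0,\dots,J-1$. Each block carries a hidden path with $m$ gates. A gate opens only when the next block has reached the end of its own path.

For each word $p\in[m]^j$ with $0\le j<J$ and each $k\in[m]$, draw a *label* $\xi_{pk}\in\mathbb R^{mb}$. It has independent uniform entries $\pm b^{-1/2}$ in the $k$th group of $b$ coordinates, and is zero elsewhere. The labels are independent. Set $\xi_{p0}:=0$.

*Stage $k$* is the interval $(m+k-1,m+k]$. With $t_k(s):=7(s-m-k+1)$, define

$$\chi_k:=\varsigma(t_k-1)\varsigma(6-t_k),\qquad \psi_k:=\varsigma(t_k-2)\varsigma(5-t_k),\qquad \gamma_p:=\sum_{k=1}^m\varsigma(t_k-3)(\xi_{pk}-\xi_{p,k-1}).$$

Thus $\chi_k=1$ on the support of $\psi_k$. Also, $\psi_k=1$ while the path $\gamma_p$ moves from $\xi_{p,k-1}$ to $\xi_{pk}$.

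Let $C_0\ge1$ be an absolute constant bounding $|\varsigma'|$, $|\chi_k'|$, $|\psi_k'|$ and $\|\gamma_p'\|$. Take $m\ge200C_0$ and set

$$\lambda:=\frac1{8000C_0m},\qquad \rho:=\frac1{100m},\qquad G:=200\Big(1+4mC_0+\frac{4mC_0}{\lambda}\Big).$$

The cross-section and depth of the channel around the path are

$$\beta(y):=\varsigma\big(G(\tfrac14-\|y\|)\big),\qquad h(s):=\int_{-\infty}^s\varsigma(t+2)\,\varsigma(2m+2-t)\,dt .$$

Note that $0\le h\le4m$, $0\le h'\le1$, and $h'=1$ on $[-1,2m+1]$.

For $|p|=J$, put $U_p\equiv0$ and $\omega_p\equiv1$. For $|p|=j<J$, write $w_j=(s,y)$ and define

$$\begin{aligned}
\omega_p(w_j)&:=\varsigma(s-2m)\,\beta(y-\xi_{pm}),\\
U_p(w_j,\dots,w_{J-1})&:=-h(s)\,\beta(y-\gamma_p(s))\Big[1-\sum_k\psi_k(s)\big(1-\omega_{pk}(w_{j+1})\big)\Big]\\
&\qquad+\lambda\sum_k\chi_k(s)\,U_{pk}(w_{j+1},\dots,w_{J-1}).
\end{aligned}\tag{4}$$

The function $\omega_p$ detects the end of path $p$. When $\omega_{pk}=0$, the bracket erases the part of the channel that leads to $\xi_{pk}$.

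Set $U:=U_\varnothing$. Let $\nabla_j$ be the gradient in $w_j$, and let $\Lambda$ be the diagonal matrix equal to $\lambda^j$ on block $j$.

**Lemma 3.1** (Scaled derivative bounds). *Every $U_p$ is $C^\infty$ and satisfies $|U_p|\le8m$. There is $B\ge1$, depending only on $m$, such that*

$$\|\lambda^{-j}\nabla_jU\|\le B/8\quad\text{for all }j,\qquad \|\Lambda^{-1/2}\nabla^2U\Lambda^{-1/2}\|\le B .$$

Call $(w_j,\dots,w_{J-1})$ *balanced* for a function $V$ of these blocks if there are diagonal matrices $\Sigma_i$, with diagonal entries in $[\rho,9\rho]$, such that

$$\|\lambda^{j-i}\nabla_iV+\Sigma_iw_i\|\le\rho/10\qquad(j\le i<J).\tag{5}$$

This is approximate stationarity in the presence of weak springs, with each block measured on its own scale.

**Lemma 3.2** (No spurious balanced points). *For every choice of labels, if $w$ is balanced for $U$, then $\omega_\varnothing(w_0)>0$.*

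**Lemma 3.3** (The end is hidden). *Suppose an algorithm makes fewer than $N:=m^J$ queries, where a query at $w$ returns $U$ on $\{w':\max_j\|w_j'-w_j\|\le1/8\}$. Its output $\hat w$ satisfies $\omega_\varnothing(\hat w_0)>0$ with probability at most $2N^2\exp(-b/512)$.*

These three lemmas are proved in Appendix A.

### 3.2 Phase-averaged coordinates

A tilt of constant size would overwhelm the deep blocks of $U$. We therefore realize each coordinate of $w$ as an average over many coordinates of $x$.

Fix $\delta,\vartheta\in(0,1)$. Choose $m\ge200C_0$ so large that $\lambda^{-1}\le m^{1+\delta/8}$. For small $\varepsilon$, let $\ell:=\log\varepsilon^{-1}$, and let $J$ be the largest integer with

$$\lambda^{J/2}\ge\varepsilon^{1-\delta/8}.\tag{6}$$

Set

$$b:=\lceil4096\,\ell\rceil,\quad D:=J(mb+1),\quad \Gamma:=\frac B{2\rho},\quad \tau:=\frac{\rho}{200B\sqrt{mb+1}},\quad K:=\Big\lceil\frac{48\pi D\ell}{\tau^2}\Big\rceil .$$

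Then $D=O(\ell^2)$ and $K=O(\ell^4)$, with constants depending only on $\delta$.

Let $d\ge DK$. Assign disjoint sets $I_a\subset[d]$ of size $K$ to the $D$ coordinates $a$ of $w$. Let $j(a)$ be the block containing $a$, and put $r_a:=\vartheta\lambda^{j(a)/2}/\sqrt K$. Draw phases $\varphi_i$ uniformly from $[0,2\pi]$, independently of each other and of the labels. Define

$$\theta_i(x):=\frac{x_i}{r_a}+\varphi_i\ \ (i\in I_a),\qquad Y_a(x):=\frac1K\sum_{i\in I_a}\cos\theta_i(x),\qquad P(x):=\frac{\vartheta^2}{\Gamma B}\,U\big(\Gamma Y(x)\big).\tag{7}$$

**Lemma 3.4** (Phase averaging). *Let $\varepsilon$ be sufficiently small in terms of $\delta$ and $\vartheta$. Fix a $\frac12$-strongly convex $q:\mathbb R^d\to\mathbb R$ with $2$-Lipschitz gradient. With probability at least $1-\varepsilon^2/2$ over the phases, the following holds for all labels and all $x$: if $\|\nabla(q+P)(x)\|\le\varepsilon$, then $\Gamma Y(x)$ is balanced for $U$.*

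The proof is in Appendix B. To see the mechanism, take $q(x)=\frac12\|x\|^2-\langle v,x\rangle$, and freeze the scaled partial derivative $e_a$ of $U$. Stationarity in $x_i$ becomes Kepler's equation

$$\theta_i-e_a\sin\theta_i=v_i/r_a+\varphi_i .$$

The right side is uniform modulo $2\pi$ for every $v$, and a change of variables gives $\mathbb E\cos\theta_i=-e_a/2$. Hence $e_a+2Y_a\approx0$. The tilt has disappeared, and a spring remains.

## 4 Main theoretical results

### 4.1 Smoothed lower bounds

We begin with the Euclidean statement. One random function makes every fixed well-conditioned convex problem hard.

**Theorem 4.1** (Euclidean lower bound). *Let $\delta,\vartheta\in(0,1)$. There is $L_0=L_0(\delta)$ such that the following holds for all sufficiently small $\varepsilon$ and all $d\ge L_0\log^6\varepsilon^{-1}$.*

*(i) The function $P$ is $C^\infty$, with $|P|\le\vartheta$, $\|\nabla P\|\le\vartheta$ and $\|\nabla^2P\|\le L_0$.*

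*(ii) Fix a $\frac12$-strongly convex $q$ with $2$-Lipschitz gradient. If an algorithm knows $q$ and makes at most $\varepsilon^{-2+\delta}$ local queries to $P$, then its output $\hat x$ satisfies*

$$\mathbb P\big(\|\nabla(q+P)(\hat x)\|\le\varepsilon\big)\le\varepsilon^2 .$$

On a compact manifold, maximizers are also critical and must be hidden too. We place $P$ at one pole of the sphere and $-P$ at the other.

**Theorem 4.2** (Smoothed lower bound on the sphere). *There is an absolute constant $\sigma_0\in(0,1)$ with the following property. For every $\delta\in(0,1)$ there is $L=L(\delta)$ such that, for all sufficiently small $\varepsilon$ and all $d\ge L\log^6\varepsilon^{-1}$, there is a random instance of (1) on $\mathbb S^{d-1}$ of each of these two types.*

*(i) $R=0$, and $F$ is $C^\infty$ with $\|\nabla F\|\le2$ and $\|\nabla^2F\|\le L$. Queries are local queries to $F$.*

*(ii) $F$ is a known linear function of norm one, and $R$ is convex and $L$-Lipschitz. Queries are local queries to $R$, or exact evaluations of $\operatorname{prox}_{\alpha R}$ with any $\alpha>0$.*

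*For every $g\in\mathcal G_{\sigma_0}$, every algorithm making at most $\varepsilon^{-2+\delta}$ queries outputs an $\varepsilon$-critical point of the perturbed problem with probability at most $\varepsilon$.*

The distribution of the instance does not depend on $g$. This gives the following consequence for every perturbation law.

**Corollary 4.3** (Constants in improved rates). *Let $0<p<2$ and $L:=L(1-p/2)$. For each $d$, let $g$ have an arbitrary law on $\mathcal G_{\sigma_0}$. Suppose that, for every $\varepsilon\in(0,1)$ and every fixed instance of type (i), an algorithm finds an $\varepsilon$-critical point of the perturbed problem within $C(d)\varepsilon^{-p}$ queries with probability at least $1/2$. Then*

$$C(d)\ge\exp\big(c\,d^{1/6}\big)$$

*for all large $d$, where $c>0$ depends only on $p$. The same holds for type (ii).*

The proofs are in Appendix C.

*Remark 4.4 (Comparison with KL guarantees).* Let $g$ be a uniformly random linear tilt of norm at most $\sigma_0$. The perturbed instances of type (i) are then almost surely Morse functions, so they have KL exponent $1/2$ at every critical point. Nevertheless, the constant in a bound $C\varepsilon^{-1}$ or $C\log\varepsilon^{-1}$ must be $\exp(\Omega(d^{1/6}))$, for iRPMS and for every other method.

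The exponent $2$ is optimal. For fixed $n$, iRPMS uses $O(\varepsilon^{-2})$ gradients and tangent subproblems (Anonymous, 2026, Theorem 4.3). On the sphere, each dual subproblem is one-dimensional, and bisection solves it with $O(\log\varepsilon^{-1})$ proximal evaluations.

### 4.2 A pathwise upper bound and the scope of the results

Each epoch of iRPMS takes $n$ inexact tangent proximal steps $\eta_i^t$, using the components in an arbitrary order. Write $S_t^2:=\sum_i\|\eta_i^t\|^2$. We run Algorithm 1 of Anonymous (2026) with any of its four estimators, full steps, and a sufficiently small proximal parameter $\alpha$. For $t\ge1$, the dual tolerances satisfy $\Delta_t\le\min\{\bar\Delta,\kappa S_{t-1}^2\}$ with $\kappa$ sufficiently small.

**Theorem 4.5** (Uniform bounds under a random tilt). *Suppose Assumption 2.1 holds. Let $v$ be uniform on $B(0,\sigma)$, where $0<\sigma\le1$, and run iRPMS as above on the components $f_j-\langle v,\cdot\rangle$. There are random variables $\mathrm{Len}(v)$ and $T_\varepsilon(v)$, $\varepsilon\in(0,1)$, with*

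$$\mathbb E\,\mathrm{Len}\le C\Big(\frac{1500A^3}{\sigma}\Big)^d,\qquad \mathbb E\,T_\varepsilon\le C\Big(\frac{1500A^3}{\sigma}\Big)^d\log\frac2\varepsilon,$$

*such that the following hold for every initial point and every sequence of permutations, even if these depend on $v$.*

*(i) The trajectory has length at most $\mathrm{Len}(v)$. If this is finite, the trajectory converges to a critical point.*

*(ii) At most $T_\varepsilon(v)$ epochs contain an iterate that is not $\varepsilon$-critical.*

*The constant $C$ depends only on $A$, $n$, $\bar\Delta$ and the constants in the iRPMS estimates recalled in Appendix D.*

On the sphere with the normalization retraction, those constants do not depend on $d$. Hence Theorem 4.2 cannot hold with $d=o(\log\varepsilon^{-1})$.

*Remark 4.6 (Scope).* The lower bound is an oracle bound. It concerns additive perturbations chosen independently of the instance, and $L$ grows as $\delta\to0$. The third derivatives in type (i) are not bounded uniformly in $\varepsilon$, and the regularizer in type (ii) is a general convex function. We therefore claim no hardness for a specific model such as $\ell_1$-penalized PCA. We also leave open the gap between the dimensions $\log\varepsilon^{-1}$ and $\log^6\varepsilon^{-1}$.

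## A Proofs for the gated path

Let $T_p(w_j,w_{j+1})$ denote the first term of $U_p$ in (4).

### A.1 Proof of Lemma 3.1

The bracket in (4) lies in $[0,1]$, and the $\chi_k$ have disjoint supports. Induction therefore gives $|U_p|\le4m+8m\lambda\le8m$. Smoothness holds because $\beta$ is constant near the origin.

Unrolling the recursion gives $U=\sum_j\lambda^jV_j$, where

$$V_j=\sum_{|p|=j}\chi_{p_1}(s_0)\cdots\chi_{p_j}(s_{j-1})\,T_p(w_j,w_{j+1}).$$

Near any point, at most one summand of $V_j$ is nonzero. The function $\beta$ is radial and constant on $B(0,1/8)$, and the labels have norm at most one. Hence $T_p$ and its first two derivatives are bounded in terms of $m$ alone.

A derivative in one or two specified blocks acts on at most two factors of the product, and the remaining $\chi$ factors lie in $[0,1]$. Thus $\|\nabla_iV_j\|$ and $\|\nabla_i\nabla_lV_j\|$ are at most a constant $C_m$.

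Since $V_j$ depends only on $w_0,\dots,w_{j+1}$,

$$\|\nabla_iU\|\le2C_m\lambda^{i-1},\qquad \lambda^{-(i+l)/2}\|\nabla_i\nabla_lU\|\le2C_m\lambda^{|i-l|/2-1}.$$

The second bound is summable over $l$, uniformly in $i$ and $J$. The norm of a symmetric block matrix is at most its largest row sum of block norms, which proves the lemma. ∎

### A.2 Proof of Lemma 3.2

We prove a stronger claim by downward induction on $j=|p|$:

> If $0\le c\le4m/\lambda$ and $(w_j,\dots,w_{J-1})$ is balanced for $V:=U_p-c\,\omega_p$, then $\omega_p(w_j)\ge1-1/G$.

The lemma is the case $p=\varnothing$, $c=0$. For $j=J$ the claim holds because $\omega_p\equiv1$. Let $j<J$, and write $w_j=(s,y)$ and $\Sigma_j=\operatorname{diag}(\Sigma^s,\Sigma^y)$.

*Step 1: the current gate is open.* Suppose $t_k(s)\in[2,5]$ for some $k$. Then $\chi_k(s)=1$. As a function of the deeper blocks, $V$ equals a constant plus $\lambda(U_{pk}-c'\omega_{pk})$, where

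$$c':=h(s)\beta(y-\gamma_p(s))\psi_k(s)/\lambda\in[0,4m/\lambda].$$

The deeper blocks are therefore balanced for $U_{pk}-c'\omega_{pk}$, and the induction hypothesis applies. Consequently, for every $k$,

$$\psi_k(s)=\psi_k'(s)=0\quad\text{or}\quad\omega_{pk}(w_{j+1})\ge1-1/G.\tag{8}$$

*Step 2: $s\ge m$.* If $s<m$, then $V=-h(s)\beta(y)$ near the point. Since $\beta$ is radially nonincreasing, $\langle y,\nabla_yV\rangle\ge0$. Condition (5) gives $\rho\|y\|^2\le\rho\|y\|/10$, so $\|y\|\le1/10$ and $\beta(y)=1$.

The $s$-component of (5) now reads $|-h'(s)+\Sigma^ss|\le\rho/10$. For $-1\le s<m$, the left side is at least $1-9\rho m=0.91$. For $s<-1$, it is at least $\rho$. Both cases are impossible.

*Step 3: $y$ is not on the steep wall of the channel.* Freeze the deeper blocks. Since $\gamma_p(s)=\xi_{pm}$ for $s\ge2m$,

$$V=-H(s)\beta(y-\gamma_p(s))+\lambda\sum_k\chi_k(s)U_{pk},$$

where

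$$H(s):=h(s)\Big[1-\sum_k\psi_k(s)(1-\omega_{pk})\Big]+c\,\varsigma(s-2m).$$

By (8) and $s\ge m$, we have $H(s)\ge1$. The choice of $G$ gives $|H'(s)|\le G/200$.

Put $\bar\beta:=\beta(y-\gamma_p(s))$. If $\bar\beta>0$, then $\|y\|\le5/4$. If $\bar\beta=0$, then $\nabla_yV=0$, and (5) gives $\|y\|\le1/10$. In both cases the $y$-component of (5) yields

$$\|\nabla\beta(y-\gamma_p(s))\|\le18\rho+\rho/10\le1 .$$

By (3), $8G\bar\beta(1-\bar\beta)\le1$. Hence

$$\bar\beta\le1/G\quad\text{or}\quad\bar\beta\ge1-1/G.\tag{9}$$

*Step 4: the point is at the end of the path.* Pair (5) with the direction $(1,\gamma_p'(s))$. The terms containing $\nabla\beta$ cancel, and we obtain

$$|H'(s)\bar\beta-\Sigma^ss|\le(1+C_0)\rho/10+18C_0\rho+8mC_0\lambda\le0.002.\tag{10}$$

Since $\Sigma^ss\ge\rho m=0.01$, we have $H'(s)\bar\beta\ge0.008$. Thus $\bar\beta\ge1.6/G$, and (9) gives $\bar\beta\ge1-1/G$.

Suppose $s\le2m+1$. Then $h'(s)=1$, and (8) gives $H'(s)\ge1-(1+4mC_0)/G\ge0.99$. But $\Sigma^ss\le27\rho m=0.27$, which contradicts (10). Therefore $s>2m+1$, and $\omega_p(w_j)=\bar\beta\ge1-1/G$. ∎

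### A.3 Proof of Lemma 3.3

For $|p|=j$ and $k\in[m]$, say that $w$ *hits* $\xi_{pk}$ if $\|y_j\|\le2$ and $\langle y_j,\xi_{pk}\rangle\ge1/8$. By Hoeffding's inequality, a fixed $w$ hits a given label with probability at most $\exp(-b/512)$.

Suppose that $\|y'-y_j\|\le1/8$ and $\beta(y'-z)>0$, where $z=(1-t)\xi_{p,k-1}+t\xi_{pk}$ and $t\in[0,1]$. Then $\|y_j-z\|\le3/8$. The two labels are orthogonal, so

$$w\text{ hits }\xi_{pk}\text{ if }t\ge\tfrac12,\qquad w\text{ hits }\xi_{p,k-1}\text{ if }t\le\tfrac12\text{ and }k\ge2.\tag{11}$$

*A simulated oracle.* The *prerequisites* of $\xi_{pk}$ are $\xi_{p,k-1}$ if $k\ge2$, and $\xi_{pkm}$ if $|pk|<J$. The simulator keeps a set of revealed labels. Initially only the zero labels $\xi_{p0}$ are known.

A query $w$ determines a chain of words. Start with $p=\varnothing$. While $|p|<J$ and $s_{|p|}$ lies in some stage $k$, append $k$ to $p$. On the query neighborhood, only the terms $T_p$ along this chain contribute to $U$, because the support of $\chi_k$ is at distance $1/7$ from the ends of stage $k$.

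The simulator visits the nonempty words of the chain from longest to shortest. It reveals the label of a word if all its prerequisites have been revealed.

We claim that, if $w$ hits no unrevealed label, then the revealed labels determine $U$ on the query neighborhood. Consider a word $p$ of the chain with $|p|=j<J$.

- If $s_j\le m$, then $T_p$ involves no random label.
- If $s_j>2m$, then $T_p$ involves only $\xi_{pm}$. It vanishes by (11) if that label is unrevealed.
- If $s_j$ lies in stage $k$ and $\xi_{pk}$ is revealed, then its prerequisites are also revealed. These labels determine $T_p$.
- If $s_j$ lies in stage $k\ge2$ and both $\xi_{pk}$ and $\xi_{p,k-1}$ are unrevealed, then $T_p=0$ by (11).
- In the remaining case, $s_j$ lies in stage $k$, $\xi_{p,k-1}$ is known, and both $\xi_{pk}$ and $\xi_{pkm}$ are unrevealed. Then $\omega_{pk}=0$ by (11), so $T_p=0$ where $t_k\in[3,4]$. Where $t_k\ge4$, we have $\gamma_p=\xi_{pk}$, so $T_p=0$ by (11). Where $t_k\le3$, the path equals the known label $\xi_{p,k-1}$.

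This proves the claim. The simulator always answers by these rules, whether or not a hit occurs.

*Counting.* The simulated transcript depends only on revealed labels. Conditionally on it, the other labels remain independent with their original laws. There are at most $2N$ random labels, and at most $N$ points among the queries and the output. So, except with probability $2N^2\exp(-b/512)$, none of these points hits an unrevealed label. On that event the simulated and real runs coincide.

The iterated prerequisites of the final root label $\xi_m$ include all $N$ labels with words of length $J$. Each query reveals at most one of those. Thus $\xi_m$ is unrevealed after fewer than $N$ queries. By (11), an output that does not hit $\xi_m$ has $\omega_\varnothing(\hat w_0)=0$. ∎

## B Proof of the phase-averaging lemma

Define

$$e_a(x):=B^{-1}\lambda^{-j(a)}\,\partial_aU(\Gamma Y(x)).$$

By Lemma 3.1, each block of $e(x)$ has norm at most $1/8$. Differentiating (7) gives

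$$\partial_iP(x)=-r_a\,e_a(x)\sin\theta_i(x)\quad(i\in I_a),\qquad \|\nabla Y_a\|\le\frac{1}{r_a\sqrt K}=\frac{\lambda^{-j(a)/2}}{\vartheta}.\tag{12}$$

For a fixed $e\in[-1/8,1/8]^D$, let

$$Q_e(x):=q(x)+\sum_ae_ar_a^2\sum_{i\in I_a}\cos\theta_i(x).$$

The added term has a diagonal Hessian of norm at most $1/8$. Hence $Q_e$ is $\frac14$-strongly convex with $\frac94$-Lipschitz gradient. Let $x^e$ be its minimizer. By (12),

$$\nabla(q+P)(x)=\nabla Q_e(x)\qquad\text{when }e=e(x).\tag{13}$$

*Step 1: the mean.* Fix $e$, an index $i\in I_a$, and all phases other than $\varphi_i$. Let $Q$ be $Q_e$ without its $i$th cosine term, so that $Q$ does not depend on $\varphi_i$. Let $X(t)$ be the $i$th coordinate of the minimizer of $Q(x)-tx_i$.

The function $Q$ has the same curvature bounds as $Q_e$. Its conjugate is therefore $\frac49$-strongly convex with $4$-Lipschitz gradient. Since $X$ is the derivative of this conjugate along the $i$th axis, all its difference quotients lie in $[4/9,4]$.

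Put $\theta:=\theta_i(x^e)$. Optimality of $x^e$ gives $x_i^e=X(r_ae_a\sin\theta)$. Equivalently,

$$\varphi_i=\Psi(\theta):=\theta-r_a^{-1}X(r_ae_a\sin\theta).$$

If $e_a=0$, then $\theta$ is uniform modulo $2\pi$ and $\mathbb E\cos\theta=0$. Otherwise, almost everywhere,

$$\Psi'(\theta)=1-e_a\cos\theta\;X'(r_ae_a\sin\theta)\in[\tfrac12,\tfrac32].$$

Also $\Psi(\theta+2\pi)=\Psi(\theta)+2\pi$. Changing variables gives

$$\mathbb E_{\varphi_i}\cos\theta=\frac1{2\pi}\int_0^{2\pi}\cos\theta\,\Psi'(\theta)\,d\theta=-\frac{e_a}{2\pi}\int_0^{2\pi}\cos^2\theta\;X'(r_ae_a\sin\theta)\,d\theta .$$

In both cases, the mean equals $-\mu e_a$ for some $\mu\in[2/9,2]$. Now average over $i\in I_a$ and over the other phases in $I_a$. Conditionally on the phases outside $I_a$,

$$\mathbb E\,Y_a(x^e)=-\mu_ae_a\qquad\text{for some }\mu_a\in[2/9,2].\tag{14}$$

*Step 2: concentration.* Change the phases in $I_a$ by a vector $\Delta\varphi$. Then $\nabla Q_e$ changes by at most $r_a\|\Delta\varphi\|/8$, so $x^e$ moves by at most $r_a\|\Delta\varphi\|/2$. It follows that $Y_a(x^e)$ is a $(2/\sqrt K)$-Lipschitz function of these phases.

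A uniform phase is a $\sqrt{2\pi}$-Lipschitz function of a standard Gaussian, through the Gaussian distribution function. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(2L^2))$ (Boucheron et al., 2013, Theorem 5.6). Therefore

$$\mathbb P\big(|Y_a(x^e)+\mu_ae_a|>\tau\big)\le2\exp\Big(-\frac{\tau^2K}{16\pi}\Big)\le2\varepsilon^{3D}.\tag{15}$$

Take an $\varepsilon^2$-net of $[-1/8,1/8]^D$ in the maximum norm, with at most $\varepsilon^{-2D}$ points. With probability at least $1-2D\varepsilon^D\ge1-\varepsilon^2/2$, the deviation in (15) is at most $\tau$ for every net point and every $a$. This event does not involve the labels. Assume that it occurs.

*Step 3: arbitrary stationary points.* Suppose $\|\nabla(q+P)(x)\|\le\varepsilon$, and let $e$ be a net point nearest to $e(x)$. By (13),

$$\|\nabla Q_e(x)\|\le\varepsilon+\varepsilon^2\vartheta\sqrt D\le2\varepsilon,$$

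so $\|x-x^e\|\le8\varepsilon$. By (12) and (6),

$$|Y_a(x)-Y_a(x^e)|\le8\varepsilon^{\delta/8}/\vartheta\le\tau$$

for small $\varepsilon$, since $\tau$ is of order $\ell^{-1/2}$. Consequently,

$$|Y_a(x)+\mu_ae_a(x)|\le2\tau+2\varepsilon^2\le4\tau .$$

Set $w:=\Gamma Y(x)$ and $\Sigma_{aa}:=2\rho/\mu_a\in[\rho,9\rho]$. Since $\Gamma=B/(2\rho)$,

$$\big|\lambda^{-j(a)}\partial_aU(w)+\Sigma_{aa}w_a\big|=\frac B{\mu_a}\,|\mu_ae_a(x)+Y_a(x)|\le18B\tau\le\frac{\rho}{10\sqrt{mb+1}} .$$

Summing squares over each block proves (5). ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

We have $DK=O(\ell^6)$, so the construction fits in the stated dimension if $L_0$ is large enough.

For (i), the bound $|U|\le8m$ and the identity $\Gamma=50mB$ give $|P|\le\vartheta$. By (12),

$$\|\nabla P\|^2\le\vartheta^2\sum_j\lambda^j/64\le\vartheta^2 .$$

Let $Y'$ be the Jacobian of $Y$. Then

$$\nabla^2P=\operatorname{diag}(-e_a\cos\theta_i)+\frac{\vartheta^2\Gamma}{B}\,Y'^{\top}\nabla^2U\,Y' .$$

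The rows of $Y'$ have disjoint supports, so (12) gives $\|\Lambda^{1/2}Y'\|\le1/\vartheta$. Lemma 3.1 now gives $\|\nabla^2P\|\le1/8+\Gamma$, which depends only on $\delta$.

For (ii), the maximality of $J$ and the choice of $m$ give

$$\varepsilon^{-2}\ge N\ge\big(\lambda\,\varepsilon^{-2+\delta/4}\big)^{1/(1+\delta/8)}\ge\lambda\,\varepsilon^{-2+\delta/2}>\varepsilon^{-2+\delta}$$

for small $\varepsilon$. If $\|x'-x\|\le\varepsilon$, each block of $\Gamma Y$ changes by at most $\Gamma\varepsilon^{\delta/8}/\vartheta\le1/8$. Conditionally on the phases, a local query to $P$ can therefore be answered with one query of the kind allowed in Lemma 3.3.

Let $\hat w:=\Gamma Y(\hat x)$. By Lemma 3.3, the probability that $\omega_\varnothing(\hat w_0)>0$ is at most $2\varepsilon^{-4}\varepsilon^8\le\varepsilon^2/2$. By Lemmas 3.4 and 3.2, outside an event of probability $\varepsilon^2/2$, every successful output has this property. Adding the two probabilities proves (ii). ∎

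### C.2 Proof of Theorem 4.2

In this proof $C$ denotes absolute constants. Write $z=(z_0,x)\in\mathbb R\times\mathbb R^{d-1}$.

*The instances.* Take $P$ from Theorem 4.1 in dimension $d-1$, with exponent parameter $\delta/2$. Its amplitude $\vartheta$ and accuracy $\varepsilon'$ are chosen below. Define

$$W(z):=\big(2\varsigma(z_0+\tfrac12)-1\big)\,\varsigma(4-2\|z\|)\,P(x).$$

This function is supported in $B(0,2)$. It satisfies $\|\nabla W\|\le C\vartheta$ and $\|\nabla^2W\|\le L_W:=L_0(\delta/2)+C$, where we take $L_W\ge1$. On the sphere, $W(z)=\pm P(x)$ when $\pm z_0\ge1/2$.

For type (i), take $F:=-z_0+W$ and $R:=0$. For type (ii), take $F:=-z_0$ and $R:=W+2L_W\Omega$, where

$$\Omega(z):=\begin{cases}\|z\|^2/2,&\|z\|\le3,\\ 3\|z\|-9/2,&\|z\|>3.\end{cases}$$

The function $R$ is $C^1$. It is convex on $B(0,3)$ by the Hessian bound, and agrees with a convex function outside $B(0,2)$. It is therefore locally convex, and hence convex. It is $(6L_W+1)$-Lipschitz once $C\vartheta\le1$. In both types, all components $f_j$ equal $F$.

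On the sphere, the perturbed objective of either type is $-z_0+W+g$ up to a constant. Its ambient gradient is $L_1$-Lipschitz on $B(0,2)$, where $L_1:=3L_W+1$. Set $\varepsilon':=2(1+L_1)\varepsilon$. Every $\varepsilon$-critical point then has Riemannian gradient of norm at most $\vareps'/2$, with $\vareps':=\varepsilon'$.

*Reduction to the poles.* The tangential part of $\nabla z_0$ has norm $\|x\|$. An $\varepsilon$-critical point thus satisfies

$$\|x\|\le C\vartheta+\sigma_0+\varepsilon'/2 .\tag{16}$$

Let $r_0\le1/8$. On $B(0,2r_0)$, define

$$\hat q_\pm(x):=-\sqrt{1-\|x\|^2}\pm g\big(\pm\sqrt{1-\|x\|^2},\,x\big).$$

Write $\hat q_\pm$ as the sum of $\frac12\|x\|^2$, an affine function, and a remainder $\mathcal E_\pm$ with $\mathcal E_\pm(0)=0$ and $\nabla\mathcal E_\pm(0)=0$. The gradient of the remainder is $C(r_0^2+\sigma_0)$-Lipschitz.

Multiply the remainder by $\varsigma(2-\|x\|/r_0)$ and extend it by zero. Because it vanishes to first order at the origin, its gradient Lipschitz constant grows by at most an absolute factor. Choose the absolute constant $r_0$, and then $\sigma_0$ and $\vartheta$, so small that this Lipschitz constant is at most $1/2$ and the right side of (16) is below $r_0$ for small $\varepsilon$.

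We obtain $\frac12$-strongly convex functions $q_\pm$ on $\mathbb R^{d-1}$ with $2$-Lipschitz gradients. They depend only on $g$, and agree with $\hat q_\pm$ on $B(0,r_0)$.

In the chart $x\mapsto(\pm\sqrt{1-\|x\|^2},x)$ on $B(0,r_0)$, the objective is $\pm(q_\pm+P)$ up to a constant. The chart differential has norm at most $2$. Every $\varepsilon$-critical point therefore satisfies

$$\|\nabla(q_++P)(x)\|\le\varepsilon'\quad\text{or}\quad\|\nabla(q_-+P)(x)\|\le\varepsilon'.\tag{17}$$

*Simulation of the oracles.* A local query to $F$ or $R$ needs one local query to $P$.

To compute $\operatorname{prox}_{\alpha R}(u)$, first compute the known point $z^\circ:=\operatorname{prox}_{2\alpha L_W\Omega}(u)$. If $\|z^\circ\|\ge2$, then $\nabla W(z^\circ)=0$ and $z^\circ$ is the answer. Otherwise $u=(1+2\alpha L_W)z^\circ$. Consider the map

$$z\mapsto z^\circ-\frac{\alpha\nabla W(z)}{1+2\alpha L_W}.$$

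It is a $\frac12$-contraction with values in $B(z^\circ,1/2)\subset B(0,3)$, so its fixed point is the required proximal point. After $O(\log\varepsilon^{-1})$ iterations, we are within $\varepsilon/2$ of that point. One more local query reveals the map on a neighborhood of its unique fixed point, and thus determines that point exactly.

The simulation uses $O(\varepsilon^{-2+\delta}\log\varepsilon^{-1})$ local queries to $P$. This is at most $(\varepsilon')^{-2+\delta/2}$ for small $\varepsilon$. Apply Theorem 4.1 to $q_+$ and to $q_-$. By (17), the success probability is at most $2(\varepsilon')^2\le\varepsilon$. A sufficiently large $L(\delta)$ covers the dimension and regularity requirements. ∎

### C.3 Proof of Corollary 4.3

Put $\delta:=1-p/2$ and $\varepsilon:=\exp(-(d/L)^{1/6})$. Suppose $C(d)\varepsilon^{-p}\le\varepsilon^{-2+\delta}$. Average the bound of Theorem 4.2 over $g$ and exchange the two expectations. Some fixed instance then has success probability at most $\varepsilon<1/2$, a contradiction. Hence

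$$C(d)>\varepsilon^{-\delta}=\exp\big(\delta(d/L)^{1/6}\big).\qquad∎$$

## D Proof of the pathwise upper bound

### D.1 Recalled iRPMS estimates

Write $\Phi_v:=\Phi-\langle v,\cdot\rangle$, and let $\Theta$ refer to $\Phi_v$. Let $x_i^t$ be the iterates, with $\tilde x^{t+1}=x_n^t=x_0^{t+1}$. Let $\hat\eta_i^t$ be the exact model steps, $\mathrm{err}_i^t$ the estimator errors, and $E_t\ge0$ the estimator memory, with $E_0=0$.

Anonymous (2026, Theorems 4.1 and 4.10, Propositions 4.2 and C.4, and Lemma A.2) proves the following for small $\alpha$. Here $\mathcal L_t:=\Phi_v(\tilde x^t)+c_0E_t$, and all constants are positive.

$$\begin{aligned}
&\mathcal L_{t+1}\le\mathcal L_t-a_1S_t^2-a_2\textstyle\sum_i\|\hat\eta_i^t\|^2-a_3E_t+C\Delta_t,\\
&\textstyle\sum_i\|\mathrm{err}_i^t\|^2+c_eE_{t+1}\le c_eE_t+\nu S_t^2,\\
&\Theta(x_i^t,\hat\eta_i^t)^2\le C\|\hat\eta_i^t\|^2+2\|\mathrm{err}_i^t\|^2,\qquad \|x_{i+1}^t-x_i^t\|\le C\|\eta_i^t\|,\\
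&\Phi_v(x_{i+1}^t)\le\Phi_v(x_i^t+\hat\eta_i^t)+C\big(\|\hat\eta_i^t\|^2+\|\mathrm{err}_i^t\|^2+\Delta_t\big).
\end{aligned}$$

The constants depend on the components only through their gradient bounds and Lipschitz constants. They can therefore be chosen uniformly for $\|v\|\le1$.

Take $C\kappa\le a_1/2$, and define

$$\mathcal V_t:=\mathcal L_t+\tfrac34a_1S_{t-1}^2,\qquad \varrho_t^2:=S_{t-1}^2+S_t^2+\sum_i\|\hat\eta_i^t\|^2+E_t .$$

The recalled estimates give constants $a>0$ and $C\ge1$ such that, for $t\ge1$,

$$\mathcal V_{t+1}\le\mathcal V_t-a\varrho_t^2,\qquad 0\le\mathcal V_{t+1}-\Phi_v(\tilde x^{t+1})\le C\varrho_t^2,\qquad \mathcal V_1-\min_{\mathcal M}\Phi_v\le C,\tag{18}$$

$$\max_i\Theta(x_i^t,\hat\eta_i^t)+\sum_i\|x_{i+1}^t-x_i^t\|\le C\varrho_t,\qquad \Phi_v(\tilde x^{t+1})\le\Phi_v(x_{n-1}^t+\hat\eta_{n-1}^t)+C\varrho_t^2.\tag{19}$$

The first recalled estimate also bounds the length of epoch $0$ by a constant.

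### D.2 Proof of Theorem 4.5

Put $A_1:=10A^2$. For $s\in(0,1]$, let $\mathcal Z_s$ be the set of pairs $(x,u)\in\mathcal M\times B(0,1)$ such that

$$\Phi_u(x')\ge\Phi_u(x)-A_1\|x'-x\|^2-s^2/A_1\qquad\text{for all }x'\in\mathcal M.\tag{20}$$

*Step 1: an epoch with a small residual ends in $\mathcal Z_s$.* Suppose $C\varrho_t\le1$. Write $x:=x_{n-1}^t$ and $y:=x+\hat\eta_{n-1}^t$. By (19), there are $\xi\in\partial R(y)$ and $\zeta\in N_x\mathcal M$ with

$$\|\nabla F(y)-v+\xi+\zeta\|\le C\varrho_t .$$

We may take $-\zeta$ to be the normal component of $\nabla F(y)-v+\xi$, so that $\|\zeta\|\le4A$. Since $\zeta\perp y-x$, Assumption 2.1 gives, for $x'\in\mathcal M$,

$$\Phi_v(x')\ge\Phi_v(y)-C\varrho_t\|x'-y\|-\tfrac A2\|x'-y\|^2-4A^2\|x'-x\|^2 .$$

Both $x$ and $y$ are within $2C\varrho_t$ of $\tilde x^{t+1}$. Young's inequality and (19) now give a constant $C_1\ge C$ such that

$$C_1\varrho_t\le s\le1\quad\Longrightarrow\quad(\tilde x^{t+1},v)\in\mathcal Z_s.\tag{21}$$

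*Step 2: covering $\mathcal Z_s$.* Associate with $(x,u)\in\mathcal Z_s$ the point $z:=u+4A_1x\in B(0,41A^3)$. Adding (20) for two pairs gives

$$\langle z-z',x-x'\rangle\ge2A_1\|x-x'\|^2-2s^2/A_1 .$$

If $\|z-z'\|\le s$, it follows that $A_1\|x-x'\|\le3s/2$, and hence $\|u-u'\|\le7s$.

Cover $B(0,41A^3)$ by at most $(205A^3/s)^d$ balls of radius $s/2$. For each ball containing a point associated with $\mathcal Z_s$, select one such pair. Let $\mathcal N_s(v)$ count the selected pairs with $\|u-v\|\le7s$. Then

$$\mathbb E\,\mathcal N_s(v)\le\Big(\frac{205A^3}s\Big)^d\Big(\frac{7s}\sigma\Big)^d\le\Big(\frac{1500A^3}\sigma\Big)^d.\tag{22}$$

The points associated with pairs $(x,v)\in\mathcal Z_s$ lie in at most $\mathcal N_s(v)$ of the balls.

*Step 3: counting epochs.* Consider the epochs with $s/2<C_1\varrho_t\le s$, and assign each to a ball using (21).

Two endpoints assigned to the same ball are within $s/(4A_1)$ of each other. By (20), their $\Phi_v$ values differ by at most $s^2$. By (18), their values $\mathcal V_{t+1}$ lie in an interval of length $2s^2$.

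For two such epochs $t<t'$, however, $\mathcal V_{t+1}-\mathcal V_{t'+1}\ge as^2/(4C_1^2)$. Each ball thus receives at most $1+8C_1^2/a$ epochs.

Finally, (18) gives $\sum_t\varrho_t^2\le C/a$. This bounds both the number and the total length of the epochs with $C_1\varrho_t>1$.

Summing over $s=2^{-l}$ and using (19), we may take

$$\mathrm{Len}(v):=C_2\Big(1+\sum_{l\ge0}2^{-l}\mathcal N_{2^{-l}}(v)\Big),\qquad T_\varepsilon(v):=C_2\Big(1+\sum_{l\ge0:\ 2^{-l}>\varepsilon}\mathcal N_{2^{-l}}(v)\Big)$$

for a suitable constant $C_2$. These variables do not depend on the initial point or the permutations, and (22) gives their expectation bounds.

If $\mathrm{Len}(v)<\infty$, the iterates converge. Since $\varrho_t\to0$, the bound (19) and the closedness of the subdifferential and normal-space graphs show that the limit is critical. ∎
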